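# A Bootstrap Specification Test for Semiparametric Models with Generated Regressors under Minimal First-Step Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lapenta (2023) gave a bootstrap test of an index restriction that involves an estimated regressor $H(Z)=\mathbb E\{D|Z\}$, $Z\in\mathbb R^p$. That result needs more than $p/2$ derivatives of $H$, smooth densities and an exclusion restriction. We construct a bootstrap test that is valid when $r_H+\rho>p/2$, where $r_H$ is the smoothness of $H$ and $\rho\le r_H$ that of the conditional law of the data given $Z$. This includes $r_H=\rho>p/4$. The distribution of $Z$ is arbitrary and the exclusion restriction is dropped. The level is asymptotically exact, uniformly over the null class, and the test has power against $n^{-1/2}$ alternatives. The threshold is sharp: in a control function model the minimax separation rate is $n^{-\min\{1/2,(r_H+\rho)/p\}}$, up to logarithms.

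**Keywords**: Hypothesis Testing, Bootstrap, Generated Regressors, Bias Correction, Minimax Rate.

**JEL Classification**: C12, C14

## 1 Introduction

Control function models, sample selection models and binary games lead to index restrictions in which one regressor must be estimated first. A test of such a restriction should not mistake first-step error for misspecification. This paper determines how smooth the first step must be for a test to separate the two at the parametric rate.

We observe $(Y,X,Z,D)$, with $Y,D$ scalar and $Z\in\mathbb R^p$, and set $H(Z)=\mathbb E\{D|Z\}$. For known functions $\nu$ and $q$, the latter with values in $\mathbb R^d$, the null hypothesis is
$$\mathcal H_0:\ \mathbb E\{Y|\nu(X,H(Z))\}=\mathbb E\{Y|q(\beta_0,X,H(Z))\}\ \text{ for some }\beta_0\in B.\tag{1}$$
The alternative $\mathcal H_1$ is its complement.

Lapenta (2023, Proposition 3.1) shows that a wild bootstrap test of (1) has pointwise asymptotic level $\alpha$ and is consistent. Let $r$ and $r_H$ be the smoothness of the link and of $H$. The bandwidth conditions of that result force
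$$r>\max\{3,\,2+d/2\},\qquad r_H>\frac p2\cdot\frac{r+1}{r-3}.\tag{2}$$
It also assumes smooth densities, trimming conditions, and the exclusion restriction
$$\mathbb E\{Y|X,Z\}=\mathbb E\{Y|\nu(X,H(Z))\}.\tag{3}$$

Our first contribution is a new bootstrap test that replaces the condition on $r_H$ by $r_H+\rho>p/2$. Here $\rho\le\min\{r_H,r-1\}$ measures the smoothness in $z$ of the law of $(Y,X)$ given $Z=z$. When $\rho=r_H$ the condition is $r_H>p/4$, and near this boundary the best rate for estimating $H$ is about $n^{-1/6}$. We do not use (3), and $(X,Z)$ need not have a density. We also strengthen the conclusion: the level is exact uniformly over the null class, and we obtain the power against $n^{-1/2}$ alternatives (Proposition 3.1).

Our second contribution is to show that the threshold cannot be lowered (Proposition 3.2). If $r_H+\rho<p/2$, no uniformly valid test detects all alternatives at distance near $n^{-1/2}$, even when $Z$ is uniform and (3) holds. For arbitrary $Z$ we find the minimax separation rate on both sides of the threshold, up to logarithms.

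**Related literature.** Hahn and Ridder (2013) and Escanciano, Jacho-Chávez and Lewbel (2014) derive first-order expansions with generated regressors. Escanciano and Pérez-Izquierdo (2026) construct locally robust moments for them. Escanciano (2026) develops locally robust specification tests with a multiplier bootstrap. First-order orthogonality leaves a remainder quadratic in the first-step error. It is usually controlled by an $o(n^{-1/4})$ rate, which in a Hölder class requires $r_H>p/2$.

Thresholds of the form $p/4$ are classical for scalar functionals; see Bickel and Ritov (1988), Birgé and Massart (1995) and Robins et al. (2008, 2009). Here the functional contains an unknown link evaluated at the generated regressor, and a continuum of moments must be calibrated. We borrow several devices.

- The linear correction is a form of the double cross-fitting of Newey and Robins (2018) and McClean et al. (2024).
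- The quadratic correction multiplies independent proxies, as in Robins et al. (2008) and in the quadratic completion of Chernozhukov and Shi (2026), who treat finitely many known moments.
- The deletion of leverage points adapts outlier removal (Dunagan and Vempala, 2004).
- The statistic uses the weights of Bierens (1982), a minimization as in Domínguez and Lobato (2015), and a power enhancement term as in Fan, Liao and Yao (2015).
- The lower bounds use mixtures as in Robins et al. (2009), and moment matching as in Wu and Yang (2016) and Zeng et al. (2024).

**Organization of the paper.** Section 2 builds the statistic and expands it. Section 3 contains the bootstrap test and its optimality. Section 4 discusses applications. Proofs are in Appendices A–C and auxiliary lemmas in Appendix D.

## 2 The Test

Write $U=(Y,X)$, $e=D-H(Z)$, $W(\beta)=q(\beta,X,H(Z))$ and $\varphi_s(x,u)=\varphi(s^T\nu(x,u))$ for $s\in\mathcal S$. For a function $g(y,x,u)$, let
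$$Qg=\mathbb E\,g(Y,X,H(Z)),\qquad \|g\|^2=Qg^2.$$
Dots denote derivatives in $u$.

**Definition 2.1.** For $\gamma>0$, $\|f\|_\gamma$ is the largest of the sup norms of the derivatives of $f$ up to order $\lceil\gamma\rceil-1$ and the Hölder constants, with exponent $\gamma-\lceil\gamma\rceil+1$, of those of top order. Given a cube $\mathcal W$ containing the range of $q$ and a constant $M$, let
$$\mathcal G=\{G:\mathcal W\to\mathbb R:\|G\|_r\le M\},\quad m_{\beta,G}(x,u)=G(q(\beta,x,u)),\quad \mathcal M=\{m_{\beta,G}:\beta\in B,\,G\in\mathcal G\}.$$

We measure the departure of a law $P$ from the model by
$$\operatorname{dist}(P)=\min_{m\in\mathcal M}\max_{s\in\mathcal S}|Q(y-m)\varphi_s|.\tag{4}$$
Under Assumption A below, $\mathbb E f\varphi_s=0$ for all $s$ implies $\mathbb E\{f|\nu\}=0$. Indeed, differentiation at $s=0$ shows that $f$ is orthogonal to all polynomials in the bounded vector $\nu$. Since $\mathcal M$ is compact, $\operatorname{dist}(P)>0$ under $\mathcal H_1$.

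### 2.1 The Test Statistic

**First-step estimation.** We estimate the linear functional $Q$ directly, starting from a partition of the sample. Let $v_i\in\mathbb R^L$ collect the monomials of degree less than $p$ at $Z_i\in[0,1]^p$. For an index set $I$ let $\Sigma(I)=n^{-2}\mathrm{Id}+\sum_{i\in I}v_iv_i^T$. Given an integer $K$, put $\lambda=16L\log n/K$. While the number $n'$ of unassigned observations is at least $4K$, repeat two steps.

1. Cut $[0,1]^p$ into equal cubes of side $1/\lfloor(n'/4K)^{1/p}\rfloor$. In each cube form, in index order, as many groups of exactly $K$ unassigned observations as possible.
2. From each group $I$ delete, one at a time, any $i$ with $v_i^T\Sigma(I)^{-1}v_i>\lambda$, updating $I$ after each deletion. What remains is a *block*. Deleted observations stay unassigned.

We run this twice. *Coarse* blocks use $K_0=\lceil n^{1/3}\log^3n\rceil$, and *fine* blocks use $K_1=\lceil\log^3n\rceil$.

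Independently of the data, give the observations iid labels $k(i)$. The label is "pilot" with probability $1/\log n$, and is otherwise uniform on five folds indexed modulo 5. The $N$ observations in the folds form the main sample, with empirical mean $\mathbb P_N$. Thus $N/n\to1$ in probability. For a block $I$ whose members with label $k$ form $I_k$, set
$$w^k_{ij}=v_i^T\Sigma(I_k)^{-1}v_j\qquad(i\in I,\ j\in I_k).$$
All other weights are zero.

The pilot estimate $\bar H_i$ is $\sum_jw^{\rm pilot}_{ij}D_j$, computed with coarse blocks and truncated to $[-1,1]$. With fine blocks, define the $N\times N$ matrices $(T_l)_{ij}=w_{ij}^{k(i)+l}$ and
$$A_1=\mathrm{Id}-(\mathrm{Id}-T_4)^T(\mathrm{Id}-T_1),\qquad A_2=T_3,\qquad A_3=T_4.$$
Row $i$ of $A_1$ uses only folds $k(i)+1$ and $k(i)+2$. Row $i$ of $A_2$ uses fold $k(i)+3$, and that of $A_3$ uses fold $k(i)+4$. Set
$$R_{li}=(A_lD)_i-\bar H_i,\qquad J_i=R_{1i}R_{2i}+R_{1i}R_{3i}-R_{2i}R_{3i}.$$
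Given the $Z_j$, the labels and the pilot data, the variables $U_i,R_{1i},R_{2i},R_{3i}$ are independent. Our estimator of $Q$ is
$$\widehat Qg=\frac1N\sum_i\Big[g(U_i,\bar H_i)+\dot g(U_i,\bar H_i)R_{1i}+\tfrac12\ddot g(U_i,\bar H_i)J_i\Big].\tag{5}$$

**Second-step estimation.** Let $(\widehat\beta,\widehat G)$ minimize $\widehat Q(m_{\beta,G}^2-2y\,m_{\beta,G})$ over $B\times\mathcal G$.

**Third-step estimation.** Let $\widehat k_s$ minimize $\widehat Q(k^2-2\varphi_sk)$ over $k\in\{m_{\widehat\beta,G}:G\in\mathcal G\}$. All minimizers exist by compactness and are selected measurably. Put $\widehat g_{\beta,s}=(y-m_{\beta,\widehat G})(\varphi_s-\widehat k_s)$, and let $\widehat{\operatorname{dist}}$ be (4) with $\widehat Q$ in place of $Q$. The statistic is
$$S_n=N\min_{\beta\in B,\ |\beta-\widehat\beta|\le n^{-1/4}}\int|\widehat Q\widehat g_{\beta,s}|^2\,d\mu(s)+\frac{N\,\widehat{\operatorname{dist}}^{\,2}}{\log n}.\tag{6}$$
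The second term vanishes asymptotically near the null. It gives consistency without assumptions on pseudo-true values.

### 2.2 Assumptions and Asymptotic Behavior of the Test Statistic

The constant $C_0$ below is arbitrary and need not be known.

**Assumption A.**

1. The sample is iid, $Z\in[0,1]^p$, and $Y$, $D$ and the coordinates of $X$ lie in $[-1,1]$. The vector $X$ may share coordinates with $(D,Z)$.
2. $B$ is compact and convex. The norms $\|q\|_r$ and $\|\nu\|_r$ are finite, where $r\ge3$ and $r>2+d/2$. Each $W(\beta)$ is a function of $\nu(X,H(Z))$.
3. $\mathcal S$ is a compact neighborhood of the origin and is the support of the finite measure $\mu$. The function $\varphi$ is real analytic on $\mathbb R$, with $\varphi^{(l)}(0)\ne0$ for all $l\ge0$.

**Assumption B.**

1. $H$ has a version $[0,1]^p\to[-1,1]$ with $\|H\|_{r_H}\le C_0$.
2. For some $0<\rho\le\min\{r_H,r-1\}$, every $f(x,z)$ with $\|f\|_\rho\le1$ and $j\in\{0,1\}$, the function $z\mapsto\mathbb E\{Y^jf(X,Z)|Z=z\}$ has a version with $\rho$-norm at most $C_0$.

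For a function $g$, define
$$a_g(Z)=\mathbb E\{\dot g(U,H(Z))|Z\},\qquad \psi_g=g(U,H(Z))+a_g(Z)\,e.$$
Given $m_0=m_{\beta_0,G_0}\in\mathcal M$, let $\iota_{s,\beta}(w)=\mathbb E\{\varphi_s|W(\beta)=w\}$ and
$$\varphi_s^\perp=\varphi_s-\iota_{s,\beta_0}(q(\beta_0,\cdot)),\quad g_s=(y-m_0)\varphi_s^\perp,\quad\psi(s)=\psi_{g_s},\quad\Gamma(s)=Q(\varphi_s^\perp\partial_\beta m_0).$$
Let $\|\cdot\|_\mu$ be the norm of $L_2(\mu)$, and $\Pi$ the projection onto the orthogonal complement of the coordinates of $\Gamma$.

**Assumption C.**

1. $B$ contains the ball of radius $1/C_0$ around $\beta_0$, and $W(\beta_0)$ has a density bounded by $C_0$.
2. The $\iota_{s,\beta}$ have versions in $\mathcal G$ with $\|\iota_{s,\beta}-\iota_{s,\beta_0}\|_\infty\le C_0|\beta-\beta_0|$.
3. $|\beta-\beta_0|\le C_0\|m_{\beta,G}-m_0\|$ on $B\times\mathcal G$, and $\int\Gamma\Gamma^Td\mu\succeq\mathrm{Id}/C_0$.
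4. $\mathbb E\|\Pi\psi\|_\mu^2\ge1/C_0$.

Let $\mathcal P$ be the set of laws satisfying A and B. Put $\vartheta=\mathbb E\{Y|\nu\}-m_0$. The null class $\mathcal P_0$ consists of the laws satisfying A–C with $\vartheta=0$. A sequence of laws is *local* if it satisfies A–C with $\|\vartheta\|=O(n^{-1/2})$. All stochastic orders below hold along arbitrary sequences of laws with common constants.

Assumption C(2) and the density bound in C(1) are part of Lapenta's smoothness conditions. For a single null law, C(3) follows from uniqueness of $\beta_0$ and the rank condition behind Lapenta's expansion of $\widehat\beta$; see the end of Appendix D. Assumption C(4) excludes a degenerate limit. Assumption B(2) can be deleted in Lapenta's setting of a fixed law with $r_H>p/2$; see Appendix A.1.

Two requirements are stronger than Lapenta's. The known functions $q$ and $\nu$ must have $r$ derivatives, and an upper bound $M$ must be specified. The limit distribution does not depend on $M$.

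To obtain (2), note that Lapenta's Assumption D requires a third-step bandwidth with $n^{-1/(2d+4)}\ll h\ll n^{-1/(4r-4)}$. It also requires a first-step error $o(n^{-1/4}h^2)$, whereas that error is at least of order $n^{-r_H/(2r_H+p)}$.

Let $\mathcal C$ be the class of signed sums of at most eight products $f_1f_2$, where $f_2\in\mathcal M\cup\{\varphi_s:s\in\mathcal S\}$ and $f_1$ is either $y$ or a member of the same set. Put
$$\sigma=r_H+\rho,\qquad \epsilon_n=n^{-\min\{\sigma/p,\,3/5\}}\log^6n.$$

**Proposition 2.2.** *Under Assumptions A and B,*
$$\sup_{g\in\mathcal C}|\widehat Qg-\mathbb P_N\psi_g|=o_P(n^{-1/2})+O_P(\epsilon_n).$$

**Proposition 2.3.** *If $\sigma>p/2$, then along every local sequence*
$$S_n=\|\Pi\sqrt N\,\mathbb P_N\psi\|_\mu^2+o_P(1).$$

The coefficient of $e$ in $\psi(s)$ is
$$\mathbb E\{(Y-m_0)\dot\varphi_s^\perp|Z\}-\mathbb E\{\dot m_0\varphi_s^\perp|Z\}.$$
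The first term vanishes under (3) and $\mathcal H_0$, so it has no counterpart in Lapenta's expansion. Our bootstrap must reproduce both terms.

## 3 The Bootstrap Test

For $g\in\mathcal C$ define
$$\widehat\psi_i[g]=g(U_i,\bar H_i)+(D_i-\bar H_i)\sum_j(T_4)_{ij}\,\dot g(U_j,\bar H_j),$$
and let $\widehat\psi_i(s)=\widehat\psi_i[\widehat g_{\widehat\beta,s}]$. Let $\widehat\Gamma(s)$ be the main-sample mean of $(\varphi_s-\widehat k_s)\partial_\beta m_{\widehat\beta,\widehat G}$ at $(X_i,\bar H_i)$, and $\widehat\Pi$ the corresponding projection.

Draw bounded iid weights $\xi_i$, with mean zero and unit variance, independently of everything else. The bootstrap statistic is
$$S_n^*=\Big\|\widehat\Pi\,N^{-1/2}\sum_i\xi_i\widehat\psi_i\Big\|_\mu^2.$$
For $\alpha\in(0,1)$ let $\widehat c_{1-\alpha}$ be its $1-\alpha$ quantile given the data and the labels. We reject when $S_n>\widehat c_{1-\alpha}$. The procedure does not use $r_H$ or $\rho$. The following is our main result.

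**Proposition 3.1.** *Let $r_H+\rho>p/2$.*

*(i) Along every local sequence, $S_n^*=\|\Pi\sqrt N\,\mathbb P_N\xi\psi\|_\mu^2+o_P(1)$.*

*(ii) The level is uniformly exact:*
$$\sup_{P\in\mathcal P_0}|P(S_n>\widehat c_{1-\alpha})-\alpha|\to0.$$

*(iii) Along every local sequence,*
$$P(S_n>\widehat c_{1-\alpha})=\Pr\big(\|\Pi(\mathbb G+\Lambda)\|_\mu^2>c_{1-\alpha}\big)+o(1).$$
*Here $\Lambda(s)=\sqrt n\,Q\vartheta\varphi_s^\perp$, the process $\mathbb G$ is centered Gaussian with covariance $\mathbb E\psi(s)\psi(s')$, and $c_{1-\alpha}$ is the $1-\alpha$ quantile of $\|\Pi\mathbb G\|_\mu^2$. The lower limit of the power exceeds $\alpha$ if $\liminf\|\Pi\Lambda\|_\mu>0$.*

*(iv) If $P_n\in\mathcal P$ and $n\operatorname{dist}(P_n)^2/\log n\to\infty$, then $P_n(S_n>\widehat c_{1-\alpha})\to1$. This covers every fixed alternative in $\mathcal P$.*

We have $\Pi\Lambda=0$ exactly when $\vartheta-\gamma^T\partial_\beta m_0$ is a function of $W(\beta_0)$ for some vector $\gamma$. So the only directions missed in (iii) are tangent to the null model.

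To discuss optimality, let $\mathcal P_1(t)=\{P\in\mathcal P:\operatorname{dist}(P)\ge t\}$. Consider all tests whose rejection probability is at most $\alpha+o(1)$ uniformly on $\mathcal P_0$. Call $t_n$ *attainable* if one of them has minimal power over $\mathcal P_1(t_n)$ tending to one. Call it *undetectable* if each has minimal power at most $\alpha+o(1)$.

The lower bounds concern a binary choice model with control function $V=D-H(Z)$:
$$X=(X_1,X_2,D),\quad\nu=(X,V),\quad W(\beta)=\tanh(\operatorname{artanh}X_1+\beta V),\quad B=[\tfrac12,\tfrac32].\tag{7}$$
This is a linear index, recorded on a bounded scale.

**Proposition 3.2.** *In (ii) and (iii), take the model (7), with $M$ and $C_0$ large enough.*

*(i) In every model, $t_n$ is attainable if $\sigma>p/2$ and $\sqrt n\,t_n\to\infty$. It is also attainable if $\sigma\le p/2$ and $t_n=n^{-\sigma/p}\log^7n$.*

*(ii) $t_n$ is undetectable if $\sqrt n\,t_n\to0$. It is also undetectable if $\sigma\le p/2$ and $t_n=n^{-\sigma/p}\log^{-3}n$.*

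*(iii) Let $\sigma<p/2$ and $2\sigma/(2\sigma+p)<\kappa<1/2$. Then $n^{-\kappa}$ is undetectable even if both classes are restricted to laws that satisfy (3) and have $Z$ uniform.*

At $\sigma=p/2$ a logarithmic gap remains.

## 4 Main Applications

In the models of Lapenta (2023, Section 4), $q$ and $\nu$ are polynomials, so their smoothness is automatic. We spell out Assumption B(2), keeping Assumption C in force.

**Control function models.** Here $X=(D,Z_1)$, with $Z_1$ a subvector of $Z$. Assumption B(2) holds if the density of $(Y,D)$ given $Z=z$, with respect to a fixed finite measure, has uniformly bounded $\rho$-norm in $z$. With $p\le3$, a density that is Lipschitz in $z$ gives $r_H=\rho=1$, which suffices. For $p=3$ and $r=4$, condition (2) asks for eight derivatives of $H$. Discrete and mixed instruments are allowed.

**Sample selection models and games.** When $X$ is a subvector of $Z$, Assumption B(2) only asks that $\mathbb E\{Y|Z\}$ be $\rho$-smooth. In a two-player game it is enough that both choice probabilities have smoothness above $p/4$ and that $r>1+p/4$.

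These results are asymptotic, and we report no simulations. Unlike Lapenta's procedure, ours evaluates derivatives of fitted functions, although no convergence rate for them is needed. It also minimizes over a Hölder ball, and we do not study the computational cost.

# Appendix

## A Asymptotic Analysis

Let $\|g\|_*=\max\{\|g\|_\infty,\|\dot g\|_\infty,\|\ddot g\|_\infty\}$. A Hölder ball of order $\gamma$ on a $d$-cube has sup-norm entropy $O(\epsilon^{-d/\gamma})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Apply this to the derivatives of $G$ of order at most two, and use the Lipschitz dependence on $(\beta,s)$. Then $\mathcal C$ has $\|\cdot\|_*$-entropy $O(\epsilon^{-\upsilon})$, with $\upsilon=d/(r-2)<2$.

Hoeffding's inequality and Dudley's bound (ibid., Corollary 2.2.8) give the following maximal inequality.

**(MI)** Let $X_{i,g}$ be independent, centered and linear in $g$. Suppose $(\sum_i\|X_{i,g}\|_\infty^2)^{1/2}$ is at most $A\|g\|_*$ on the span of $\mathcal C$, and at most $A\theta$ on $\mathcal C$. Then $\mathbb E\sup_{\mathcal C}|\sum_iX_{i,g}|\lesssim A\theta^{1-\upsilon/2}$.

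One may always take $\theta$ constant.

### A.1 Proof of Proposition 2.2

Replace $r_H$ and $\rho$ by their minima with $p$, which leaves $\epsilon_n$ unchanged. Work on the event of Lemma D.2. Let $\mathbb E_{\mathcal F}$ be the expectation given all $Z_i$, the labels and the pilot observations. Put $H_i=H(Z_i)$, $\Delta_i=H_i-\bar H_i$ and $b_l=A_lH-H$. Then
$$R_{li}=\Delta_i+b_{li}+(A_le)_i.$$

*Step 1: preliminary bounds.* Lemmas D.1 and D.2, with $\sigma\le2r_H$, give
$$\mathbb P_N|\Delta|^3=o_P(n^{-1/2})+O_P(\epsilon_n),\qquad\mathbb P_Nb_l^2\lesssim\epsilon_n,\qquad\max_ib_{li}^2\lesssim K_1.\tag{8}$$
Also $\mathbb E_{\mathcal F}R_{li}^2\lesssim\Delta_i^2+b_{li}^2+\log^{-2}n$. The mean square of this bound is $O(\mathbb P_N|\Delta|^3+K_1\epsilon_n+\log^{-4}n)=o_P(1)$. The factors in $J_i$ are conditionally independent, so
$$\mathbb P_N\mathbb E_{\mathcal F}\big(\Delta^2+R_1^2+R_2^2+R_3^2+J^2\big)=o_P(1).\tag{9}$$

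Each $g\in\mathcal C$ is affine in $y$, with coefficients of bounded $r$-norm. Since $\rho\le\min\{r_H,r-1\}$, Assumption B gives $\|a_g\|_\rho\lesssim1$. Moreover
$$a_g^Tb_1=-\langle(\mathrm{Id}-T_4)a_g,\,(\mathrm{Id}-T_1)H\rangle.$$
Apply Cauchy–Schwarz in each block, then Lemmas D.2(b) and D.1. This yields
$$\sup_g|a_g^Tb_1|\lesssim N\epsilon_n,\qquad\sup_g|(\mathrm{Id}-T_4)a_g|^2=o_P(N).\tag{10}$$

*Step 2: decomposition.* Let $\gamma_i(u)=\mathbb E\{g(U_i,u)|Z_i\}$ and $g_i^\circ(u)=g(U_i,u)-\gamma_i(u)$. Let $c_g$ be the vector with entries $\dot\gamma_i(\bar H_i)$. Then $N(\widehat Qg-\mathbb P_N\psi_g)=\mathrm I+\mathrm{II}+\mathrm{III}+\mathrm{IV}$, where
$$\begin{aligned}
\mathrm I&=\textstyle\sum_i\big[\gamma_i(\bar H_i)+\dot\gamma_i(\bar H_i)(\Delta_i+b_{1i})+\frac12\ddot\gamma_i(\bar H_i)\mathbb E_{\mathcal F}J_i-\gamma_i(H_i)\big],\\
\mathrm{II}&=\textstyle\sum_i\big[g_i^\circ(\bar H_i)-g_i^\circ(H_i)+\dot g_i^\circ(\bar H_i)R_{1i}+\frac12\ddot g_i^\circ(\bar H_i)J_i\big],\\
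\mathrm{III}&=e^T(A_1^Tc_g-a_g),\\
\mathrm{IV}&=\textstyle\frac12\sum_i\ddot\gamma_i(\bar H_i)(J_i-\mathbb E_{\mathcal F}J_i).
\end{aligned}$$

*Step 3: the bias.* Conditional independence gives
$$\mathbb E_{\mathcal F}J_i=\Delta_i^2+2\Delta_ib_{1i}+b_{1i}(b_{2i}+b_{3i})-b_{2i}b_{3i}.$$
Because $\ddot\gamma_i$ is Lipschitz,
$$\gamma_i(\bar H_i)+\dot\gamma_i(\bar H_i)\Delta_i+\tfrac12\ddot\gamma_i(\bar H_i)\Delta_i^2=\gamma_i(H_i)+O(|\Delta_i|^3),$$
$$\dot\gamma_i(\bar H_i)+\ddot\gamma_i(\bar H_i)\Delta_i=a_g(Z_i)+O(\Delta_i^2).$$
Since $\Delta_i$ is bounded, $\Delta_i^2|b_{1i}|\lesssim|\Delta_i|^3+b_{1i}^2$. Hence the $i$th term of I equals $a_g(Z_i)b_{1i}+O(|\Delta_i|^3+\sum_lb_{li}^2)$. By (8) and (10), $\sup_g|\mathrm I|/N=o_P(n^{-1/2})+O_P(\epsilon_n)$.

*Step 4: the fluctuations.* Restrict the sum II to one fold and condition also on the other folds. Then $R_{1i}$ and $J_i$ are constants. The summands are independent, centered and bounded by $2\|g\|_*(|\Delta_i|+|R_{1i}|+|J_i|)$. By (MI) and (9), $\sup_g|\mathrm{II}|=o_P(\sqrt N)$.

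The coefficient vector in III has norm $O(\sqrt N\|g\|_*)$. It equals
$$A_1^T(c_g-a_g)-(\mathrm{Id}-T_1)^T(\mathrm{Id}-T_4)a_g.$$
Since $|c_g-a_g|\lesssim|\Delta|$, this is $o_P(\sqrt N)$ uniformly on $\mathcal C$, by (8) and (10). Now (MI), with $\theta=o_P(1)$, gives $\sup_g|\mathrm{III}|=o_P(\sqrt N)$.

For IV, write each centered product, with $l\ne l'$, as
$$R_{li}R_{l'i}-\mathbb E_{\mathcal F}(R_{li}R_{l'i})=(A_le)_iR_{l'i}+(A_{l'}e)_i\,\mathbb E_{\mathcal F}R_{li}.$$
Restrict $i$ to one fold. For the first term, condition on the folds that determine $R_{l'i}$. The resulting sum is linear in the errors of the folds used by $A_l$, with coefficient norm $O(\|g\|_*|R_{l'}|)$. The second term is linear in $e$, with coefficient norm $O(\|g\|_*|\mathbb E_{\mathcal F}R_l|)$. By (MI) and (9), $\sup_g|\mathrm{IV}|=o_P(\sqrt N)$. ∎

*A fixed law with $r_H>p/2$.* Assumption B(2) enters the proofs of Propositions 2.2, 2.3 and 3.1 only through (10). The first bound there holds with $\rho=0$, because $a_g$ is bounded. For the second, take a finite net of $\mathcal C$ and approximate each of its $a_g$ in $L_2(P)$ by a Lipschitz function. Then use Lemma D.2 and the law of large numbers. So B(2) is unnecessary for the pointwise conclusions.

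### A.2 Proof of Proposition 2.3

We have $\mathbb E\psi_g=Qg$, $|\psi_g|\le3\|g\|_*$ and $\mathbb E\psi_g^2\lesssim\|g\|^2+\|\dot g\|^2$. For a uniformly bounded class with second moments below $\theta^2$, the expected supremum of the empirical process is eventually at most a multiple of the bracketing integral up to $\theta$ (van der Vaart, 1998, Lemma 19.34). With Proposition 2.2 and $\sigma>p/2$, this gives, for every $\theta_n\to0$,
$$\sup_{\mathcal C}|(\widehat Q-Q)g|=O_P(n^{-1/2}),\qquad\sup_{g\in\mathcal C,\ \|g\|+\|\dot g\|\le\theta_n}|(\widehat Q-Q)g|=o_P(n^{-1/2}).\tag{11}$$

*The link.* Let $\widehat m=m_{\widehat\beta,\widehat G}$ and $\ell(m)=m^2-2ym$. Since $\widehat m$ minimizes $\widehat Q\ell$,
$$\|\widehat m-m_0\|^2\le2\|\vartheta\|\,\|\widehat m-m_0\|+|(\widehat Q-Q)(\ell(\widehat m)-\ell(m_0))|.$$
The first part of (11) gives $\|\widehat m-m_0\|=o_P(1)$, and C(3) gives $\widehat\beta-\beta_0=o_P(1)$. By Lemma D.3 the $u$-derivative of $\widehat m-m_0$ is also $o_P(1)$ in $L_2(Q)$. The second part of (11) therefore applies to the display, and
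$$\|\widehat m-m_0\|+|\widehat\beta-\beta_0|=o_P(n^{-1/4}).\tag{12}$$

*The weights.* Let $k_s=\varphi_s-\varphi_s^\perp$ and $\tilde k_s=\iota_{s,\widehat\beta}(q(\widehat\beta,\cdot))$. By C(2) and (12), $\sup_s\|\tilde k_s-k_s\|=o_P(n^{-1/4})$. Since $\tilde k_s$ is the $Q$-projection of $\varphi_s$ on the functions of $q(\widehat\beta,\cdot)$,
$$\|\widehat k_s-\tilde k_s\|^2\le\big|(\widehat Q-Q)\big(\widehat k_s^2-\tilde k_s^2-2\varphi_s(\widehat k_s-\tilde k_s)\big)\big|.$$
Use both parts of (11) as before, applying Lemma D.3 to $\widehat k_s-k_s$ and to $\tilde k_s-k_s$. We get
$$\sup_s\|\widehat k_s-k_s\|=o_P(n^{-1/4}).\tag{13}$$

*The process.* The next statements are uniform in $s$ and in $|\beta-\widehat\beta|\le n^{-1/4}$. By Lemma D.3, $\widehat g_{\beta,s}-g_s$ and its $u$-derivative are $o_P(1)$ in $L_2(Q)$. Also $\|m_{\beta,\widehat G}-m_0\|=O_P(n^{-1/4})$. So (13) and Cauchy–Schwarz give
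$$Q(\widehat g_{\beta,s}-g_s)=-Q(m_{\beta,\widehat G}-m_0)\varphi_s^\perp+o_P(n^{-1/2}).$$
Put $t=\sqrt N(\beta-\beta_0)$ and $\mathbb Z_n=\sqrt N\,\mathbb P_N\psi$. By (11), Proposition 2.2 and the linearization (17) in Lemma D.3,
$$\sqrt N\,\widehat Q\widehat g_{\beta,s}=\mathbb Z_n(s)-\Gamma(s)^Tt+o_P(1+|t|).$$

We have $\|\mathbb Z_n\|_\mu=O_P(1)$. By C(3), the minimizer of $\|\mathbb Z_n-\Gamma^Tt\|_\mu$ is $O_P(1)$. By (12) and C(1), it is admissible in (6) with probability tending to one. For every $t$ we also have $|t|\lesssim\|\mathbb Z_n-\Gamma^Tt\|_\mu+\|\mathbb Z_n\|_\mu$, so the remainder does not affect the minimum. Thus the first term of (6) is $\|\Pi\mathbb Z_n\|_\mu^2+o_P(1)$.

Finally, $\widehat{\operatorname{dist}}\lesssim\|\vartheta\|+O_P(n^{-1/2})$, so the second term is $o_P(1)$. ∎

## B Bootstrap Analysis

### B.1 Proof of Proposition 3.1

*(i)* The classes below are totally bounded in sup norm, so they obey laws of large numbers uniformly in $P$. With $f_s=\widehat g_{\widehat\beta,s}-g_s$, Lemma D.2(a) gives
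$$\mathbb P_N\widehat\psi[f_s]^2\lesssim\mathbb P_N(f_s^2+\dot f_s^2)(U,H(Z))+\mathbb P_N\Delta^2=o_P(1),$$
uniformly in $s$. For the nonrandom $g_s$,
$$\sum_i(\widehat\psi_i[g_s]-\psi_i(s))^2\lesssim|\Delta|^2+\big|T_4\big(\dot g_s(U,H)-a_{g_s}\big)\big|^2+|(\mathrm{Id}-T_4)a_{g_s}|^2.$$
The middle term has conditional mean $O(N/\log^2n)$. Integrating in $s$ and using (8) and (10) gives $\mathbb P_N\|\widehat\psi-\psi\|_\mu^2=o_P(1)$. This quantity is the conditional second moment of $\|\sqrt N\,\mathbb P_N\xi(\widehat\psi-\psi)\|_\mu$.

By (8), (13) and Lemma D.3, $\sup_s|\widehat\Gamma-\Gamma|=o_P(1)$. So C(3) gives $\widehat\Pi-\Pi=o_P(1)$ in operator norm, and (i) follows.

*(ii) and (iii).* Conditional expectation is a contraction, so $\|k_s-k_{s'}\|\lesssim|s-s'|$. By Lemma D.3, the maps $s\mapsto\psi(s)\in L_2(P)$ are equicontinuous along the sequence. The functions $\Gamma$ and $\Lambda$ are uniformly bounded and Lipschitz. By Arzelà–Ascoli, every subsequence has a further one along which $\Gamma$, $\Lambda$ and $\mathbb E\psi(s)\psi(s')$ converge uniformly. Use the same symbols for the limits.

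Approximate $\psi$ by a step function in $s$. Equicontinuity makes the mean-square errors in $\mathbb Z_n-\mathbb E\mathbb Z_n$ and in $\sqrt N\,\mathbb P_N\xi\psi$ arbitrarily small, uniformly in $n$. Lindeberg's theorem, applied to the finitely many steps, gives $\mathbb Z_n\Rightarrow\mathbb G+\Lambda$ in $L_2(\mu)$. Applied conditionally on the data, it gives $\sqrt N\,\mathbb P_N\xi\psi\Rightarrow\mathbb G$ in probability.

By C(4), $\|\Pi\mathbb G\|_\mu^2$ is a nonzero weighted sum of independent $\chi_1^2$ variables. Its distribution function is continuous and strictly increasing on $(0,\infty)$. Hence $\widehat c_{1-\alpha}\to c_{1-\alpha}$ in probability, and Proposition 2.3 gives the formula in (iii). If $\Pi\Lambda\ne0$, the noncentral distribution function is continuous and lies strictly below the central one on $(0,\infty)$. This proves (iii). Every sequence in $\mathcal P_0$ is local with $\Lambda=0$, which proves (ii).

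*(iv)* On the event of Lemma D.2, Markov's inequality gives $\widehat c_{1-\alpha}\le\alpha^{-1}\mathbb P_N\|\widehat\psi\|_\mu^2\lesssim1$. The first part of (11) uses only A and B, and gives $\widehat{\operatorname{dist}}=\operatorname{dist}(P_n)+O_P(n^{-1/2})$. So the second term of (6) diverges. ∎

## C Separation Rates

In model (7), write $X_3=D$ and
$$x\oplus v=\frac{x+\tanh v}{1+x\tanh v},\qquad F(x,v)=\tfrac12(x\oplus v).$$
Then $W(\beta)=X_1\oplus\beta V$. We take $\beta_0=1$ and $G_0(w)=w/2$. Densities of $(Y,X)$ are relative to the uniform law on $\{\pm1\}\times[-1,1]\times\{\pm1\}\times[-1,1]$. The base density is $f_0=1+yF(x_1,x_3)$. Assumption B(2) holds whenever the conditional density has uniformly bounded $\rho$-norm in $z$.

**Lemma C.1.** *Let $X_1$ be uniform and independent of $(X_2,X_3,Z)$, and let $\mathbb E\{Y|\nu\}=F(X_1,V)$. If the density of $(Y,X)$ given $Z$ is uniformly close enough to $f_0$, then Assumption C holds with fixed constants.*

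*Proof.* Given $(X_2,X_3,Z)$, the index $W(\beta)$ has density $j(w,\beta V)$ on $[-1,1]$, where
$$j(w,v)=\frac{1-\tanh^2v}{2(1-w\tanh v)^2}.$$
This is smooth and bounded away from zero and infinity. Hence
$$\iota_{s,\beta}(w)=\frac{\mathbb E\big[\varphi\big(s^T(w\oplus(-\beta V),X_2,X_3,V)\big)\,j(w,\beta V)\big]}{\mathbb E\,j(w,\beta V)}$$
has uniformly bounded derivatives of each order in $(w,\beta)$. This gives C(1) and C(2). Since $m_0=F(W(\beta),(1-\beta)V)$,
$$\|m_{\beta,G}-m_0\|^2\gtrsim\int_{-1/2}^{1/2}\operatorname{Var}F(w,(1-\beta)V)\,dw\gtrsim(1-\beta)^2.$$

Since $\operatorname{Var}(Y|X,Z)\ge1/2$, we have $\mathbb E\|\Pi\psi\|_\mu^2\ge\frac12\mathbb E\|\Pi\varphi^\perp\|_\mu^2$. By the formula for $\iota$, both $\Gamma$ and $\varphi^\perp$ converge uniformly to their values under $f_0$ as the conditional density approaches $f_0$. It remains to check nondegeneracy there.

Under $f_0$, $\partial_\beta m_0=(1-W(1)^2)X_3/2$ is not a function of $W(1)$, so $\Gamma\ne0$. If $\Pi\varphi^\perp$ vanished, all $\varphi_s^\perp$ would be multiples of one random variable. But their closed span contains both $X_2$ and $X_2X_3$. ∎

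### C.1 Proof of Proposition 3.2

*(i)* Proposition 2.2 gives $\widehat{\operatorname{dist}}-\operatorname{dist}(P)=O_P(n^{-1/2}+\epsilon_n)=o_P(t_n)$, uniformly on $\mathcal P$. Reject when $\widehat{\operatorname{dist}}>t_n/2$.

For the other parts it suffices to give two priors whose mixtures of $n$-sample laws merge in total variation. One must be carried by $\mathcal P_0$. The other must give $\mathcal P_1(t_n)$ mass tending to one.

Fix a small $s_2\ne0$. As $X_2=\pm1$, the variable $X_2-\mathbb EX_2$ is a linear combination of $\varphi_0$ and $\varphi_{(0,s_2,0,0)}$ with bounded coefficients. Hence
$$\operatorname{dist}(P)\gtrsim|\operatorname{Cov}(Y,X_2)|\quad\text{if }H=0\text{ and }X_2\text{ is independent of }(X_1,X_3).\tag{14}$$

*(ii)* With $Z$ independent of the other variables, the density $f_0+t\,yx_2$ is at Hellinger distance $O(t)$ from $f_0$. By (14) it has $\operatorname{dist}\gtrsim t$. This proves the first claim.

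Now let $\sigma\le p/2$, $\delta=n^{-r_H/p}$, $\eta=n^{-\rho/p}$ and $k=\lceil\log n\rceil$. By Markov's polynomial inequality, a polynomial of degree $k$ with derivative 1 at zero has sup norm at least $1/(2k^2)$ on $[0,1]$. By Hahn–Banach, there is a signed measure $\omega$ on $[0,1]$, of total variation one, with
$$\int w^jd\omega=0\quad(2\le j\le k),\qquad\int w\,d\omega\ge\frac1{2k^2}.\tag{15}$$

Draw iid triples $(w_l,a_l,b_l)$, $l\le n$. Here $w_l\sim|\omega|$, and $b_l$ is an independent fair sign. Under prior 0, $a_l$ is another independent fair sign. Under prior 1, $a_l=b_l\,(d\omega/d|\omega|)(w_l)$.

Choose $2n$ points $z_l,z_l'$ with mutual distances at least $cn^{-1/p}$. Give $z_l$ mass $w_l/n$ and $z_l'$ mass $(1-w_l)/n$. The conditional density is $f_0$ at $z_l'$, and at $z_l$ it is
$$(1+3\delta b_lx_3)\big(1+yF(x_1,x_3-\delta b_l)\big)+\eta a_l\,yx_2.\tag{16}$$
Thus $H(z_l)=\delta b_l$ and $H(z_l')=0$. Since $\delta\le\eta$, interpolation with disjoint smooth bumps verifies Assumption B.

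*The mixtures merge.* Each pair $\{z_l,z_l'\}$ has mass $1/n$. Given the allocation of observations to pairs, different pairs are independent under both mixtures. The probability that some pair receives more than $k$ observations is at most $n/k!\to0$.

Suppose $j$ observations fall at $z_l$ and $j'$ at $z_l'$. The density (16) is affine in the signs $(a_l,b_l)$. So their likelihood has the form
$$w^j(1-w)^{j'}(c_0+c_1a+c_2b+c_3ab),\qquad c_3=0\text{ if }j\le1.$$
Its two prior means differ by $c_3\int w^j(1-w)^{j'}d\omega$. By (15) this is zero whenever $j+j'\le k$.

*Prior 0 can be moved into the null.* Replace $a_l$ by $a_l-\bar a_{b_l}$, where $\bar a_b$ is the $w$-weighted mean of the $a_l$ with $b_l=b$, or zero if these have no mass. Then $\mathbb E\{Y|X,H(Z)\}=F(X_1,V)$, and Lemma C.1 puts the law in $\mathcal P_0$. The squared Hellinger distance between the old and new laws is at most a multiple of
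$$\frac{\eta^2}n\sum_{b=\pm1}\bar a_b^2\sum_{l:\,b_l=b}w_l.$$
Its prior mean is at most $2\eta^2/n$. So the $n$-sample mixture changes by $O(\eta)\to0$ in total variation.

*Prior 1 is separated.* Take $s^\pm=(0,\pm s_2,s_2,-s_2)$. Then
$$\varphi_{s^+}-\varphi_{s^-}=x_2\chi(u),\qquad\chi(u)=\varphi(s_2+s_2u)-\varphi(-s_2+s_2u).$$
For small $s_2\neq0$ we have $\chi'(0)\ne0$, because $\varphi''(0)\ne0$. Since $X_2$ is a fair sign independent of $(X_1,X_3,Z)$, for every $m\in\mathcal M$
$$Q(y-m)x_2\chi=\frac\eta n\sum_lw_la_l\chi(\delta b_l)=\eta\Big[\frac{\chi(\delta)-\chi(-\delta)}2\int w\,d\omega+O_P(n^{-1/2})\Big].$$
As $r_H<p/2$, the first term dominates. Hence $\operatorname{dist}(P)\gtrsim n^{-\sigma/p}/\log^2n$ with prior probability tending to one.

*(iii)* Fix $\kappa'$ with $2\sigma/(2\sigma+p)<\kappa'<\kappa$. Put $h=n^{-\kappa'/\sigma}$, $\delta=h^{r_H}$ and $\eta=h^\rho$. Then $n^2h^p(\delta\eta)^2\to0$, and $nh^p$ is a negative power of $n$.

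Take a unit Poisson process on $\mathbb R^p$ and delete every point that has another within distance 2 (Matérn thinning). At each remaining point place a fixed smooth bump, of height one and supported in the unit ball, with an independent fair sign. Let $\zeta(z)$ be this field evaluated at $z/h$. It is stationary and symmetric, with $|\zeta|\le1$ and $\|\zeta\|_\gamma\lesssim h^{-\gamma}$. Its restrictions to sets more than $6h$ apart are independent.

Let $Z$ be uniform. With $\zeta=\zeta(z)$, take the conditional densities
$$f^{(0)}=\big(1+\zeta(\eta x_2+3\delta x_3)\big)\big(1+yF(x_1,x_3-\delta\zeta)\big),\qquad f^{(1)}=(1+\eta\zeta x_2)\big(1+y\bar F(x)\big),$$
where
$$\bar F(x)=\mathbb E_\zeta\big[(1+\zeta(\eta x_2+3\delta x_3))F(x_1,x_3-\delta\zeta)\big].$$
By stationarity, $\bar F$ does not depend on $z$. Both laws satisfy B and (3). The first has $H=\delta\zeta$ and lies in $\mathcal P_0$ by Lemma C.1. The second has $H=0$. The coefficient of $x_2$ in $\bar F$ is
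$$-\delta\eta\,\big(\mathbb E\zeta^2\,\partial_vF(x_1,x_3)+O(\delta)\big).$$
So (14) gives $\operatorname{dist}\gtrsim\delta\eta=n^{-\kappa'}$.

Condition on the $Z_i$, and join observations at distance at most $6h$. Under both mixtures the connected components are independent. Single observations have the same law, with density $1+y\bar F$. Counting spanning trees shows that a component with more than $k_0$ members has probability $O(n(nh^p)^{k_0})$. This tends to zero for a large fixed $k_0$.

Let $f^\bullet=(1+\eta\zeta x_2)f_0$. Since $\delta\le\eta$,
$$f^{(0)}=f^\bullet+\delta\zeta\,c(y,x)+O(\delta\eta),\qquad f^{(1)}=f^\bullet+O(\delta\eta),$$
with $c$ bounded and nonrandom. On a component of size at most $k_0$,
$$\prod_if_i^{(0)}-\prod_if_i^{(1)}=\delta\sum_i\zeta(Z_i)c_i\prod_{j\ne i}f_{0,j}+O(\delta\eta).$$
The sum has prior mean zero, and the densities are bounded below. So each component with two or more members contributes $O((\delta\eta)^2)$ to the squared Hellinger distance. The expected number of such components is $O(n^2h^p)$, and the mixtures merge. ∎

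## D Auxiliary Lemmas

Let $h_i$ be the side of the cube in which the block of $i$ was formed. Treat each observation left unassigned as a singleton block with $h_i=1$ and zero weights. Always $h_i\ge n^{-1/p}$.

**Lemma D.1.** *For any points $Z_1,\dots,Z_n$, any $K\le n$ and any $\gamma>0$,*
$$\frac1n\sum_ih_i^\gamma\lesssim(K/n)^{\min\{\gamma/p,\,9/10\}}.$$

*Proof.* Deleting $i$ multiplies $\det\Sigma(I)$ by $1-v_i^T\Sigma(I)^{-1}v_i<e^{-\lambda}$. The determinant starts at most at $(K+n^{-2})^L$ and stays at least $n^{-2L}$. So at most $4L\log n/\lambda=K/4$ points are deleted from a group.

In a round that starts with $n'$ points there are at most $n'/4K$ cubes, so at most $n'/4$ points are left outside groups. Thus each round at least halves $n'$. Its cubes have side at most $2(4K/n')^{1/p}$. With $\theta=\min\{\gamma/p,9/10\}$,
$$\sum_ih_i^\gamma\lesssim K+K^\theta\sum_{j\ge0}(2^{-j}n)^{1-\theta}\lesssim K^\theta n^{1-\theta}.\qquad∎$$

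**Lemma D.2.** *With probability tending to one over the labels, uniformly in the $Z_i$, we have $N\ge n/2$ and the following.*

*(a) The $T_l$ and $A_l$ are block diagonal and have bounded operator norms. Their rows have squared norm $O(\log^{-2}n)$.*

*(b) If $\|f\|_\gamma\le1$ and $\gamma\le p$, the restriction of $(\mathrm{Id}-T_l)f$ to a fine block $I$ has squared norm $O(\sum_{i\in I}h_i^{2\gamma})$.*

*(c) If $r_H\le p$, then with the coarse $h_i$,*
$$\mathbb E\{|H(Z_i)-\bar H_i|^3\,|\,Z_1,\dots,Z_n,\text{labels}\}\lesssim(K_0^{-3/2}+h_i^{3r_H})\log^3n.$$

*Proof.* The claims are trivial for unassigned observations. In a block $I$ put $\tilde v_i=\Sigma(I)^{-1/2}v_i$. Then $|\tilde v_i|^2\le\lambda$ and $\sum_i|\tilde v_i|^4\le L\lambda$.

Let label $k$ have probability $\pi$. Apply Hoeffding's inequality to each entry of $\sum_i(\mathbb I\{k(i)=k\}-\pi)\tilde v_i\tilde v_i^T$. This matrix has norm at most $\pi/2$, except with probability $2L^2\exp(-\pi^2/(2L^3\lambda))$. In that case
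$$\Sigma(I_k)\succeq\tfrac\pi2\Sigma(I).$$
A union bound makes this hold for all folds in all fine blocks, and for the pilot label in all coarse blocks.

It follows that the matrix $(w_{ij}^k)$ has operator norm at most $(2/\pi)^{1/2}$. Its rows have squared norm at most $2\lambda/\pi$, and its columns at most $4\lambda/\pi^2$. This gives (a), because $A_1=T_1+T_4^T(\mathrm{Id}-T_1)$.

For a polynomial with values $v_i^Tc$, the smoothing error at $i$ is
$$|n^{-2}v_i^T\Sigma(I_k)^{-1}c|\le(2\lambda/\pi)^{1/2}|c|/n\lesssim|c|\,h_i^\gamma.$$
On a block, $f$ differs by $O(h_i^\gamma)$ from a Taylor polynomial of degree less than $p$ with bounded coefficients. With (a), this gives (b).

The pilot weights satisfy $\sum_j|w_{ij}|\lesssim\log n$ and $\sum_jw_{ij}^2\lesssim\log^2n/K_0$. So the pilot bias is $O(h_i^{r_H}\log n)$. The pilot noise is sub-Gaussian, with scale $O(K_0^{-1/2}\log n)$. Truncation only reduces the error, and (c) follows. ∎

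**Lemma D.3.** *Assume A and C(1). Let $G,G'\in\mathcal G$ and $\beta$ vary so that $|\beta-\beta_0|+\|m_{\beta,G}-m_{\beta_0,G'}\|\to0$. Then the first derivatives in $u$ and $\beta$ of $m_{\beta,G}$ and $m_{\beta_0,G'}$ differ by $o(1)$ in $L_2(Q)$, uniformly. If $G'=G_0$, then uniformly in $s$*
$$Q(m_{\beta,G}-m_0)\varphi_s^\perp=(\Gamma(s)+o(1))^T(\beta-\beta_0).\tag{17}$$

*Proof.* Let $f=G-G'$ and $W=W(\beta_0)$, so that $\|f(W)\|\to0$. Fix a coordinate $j$ and $\eta,\epsilon\in(0,1)$. Cut each segment of $\mathcal W$ parallel to axis $j$ into $O(1/\eta)$ intervals of length at most $\eta/(4M)$.

If $|\partial_jf|>\eta$ somewhere on such an interval, then $|\partial_jf|\ge\eta/2$ throughout it, with constant sign. So $\{|f|\le\epsilon\}$ occupies length at most $4\epsilon/\eta$ there. By Fubini and the density bound,
$$P(|\partial_jf(W)|>\eta)\lesssim\epsilon/\eta^2+\|f(W)\|^2/\epsilon^2.$$
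Hence $\|\partial_jf(W)\|\to0$, and the chain rule gives the first claim.

Since $\varphi_s^\perp$ is orthogonal to functions of $W$, the left side of (17) equals $Q(m_{\beta,G}-m_{\beta_0,G})\varphi_s^\perp$. A Taylor expansion in $\beta$ and the first claim give (17). ∎

Finally, consider a fixed null law for which $\beta_0$ is unique and $\mathbb E\operatorname{Var}(\partial_\beta m_0|W(\beta_0))$ is nonsingular. If $\gamma^T\Gamma\equiv0$, then $\gamma^T\partial_\beta m_0$ is a function of $W(\beta_0)$, so $\gamma=0$. This is the second half of C(3).

If the first half failed, some sequence with $\beta\ne\beta_0$ would have $\|m_{\beta,G}-m_0\|=o(|\beta-\beta_0|)$. Compactness and uniqueness would force $\beta\to\beta_0$, and (17) would contradict the second half.
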